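\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{fact}[theorem]{Fact}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Light}{\mathrm{Light}}
\newcommand{\Heavy}{\mathrm{Heavy}}
\newcommand{\cost}{\mathrm{cost}}

\title{How Small Can a Class Be and Still Be\\ Hard to Teach on Average?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest average teaching dimension of a class of at most $m$
concepts on $N$ instances. The answer is tight up to an absolute constant for
all $N$ and $m$, and up to a factor $1+o(1)$ when $m$ is superpolynomial in $N$.
In particular, for fixed $0<\alpha<1$, the smallest class that needs $\alpha N$
examples on average has $N^{(1+o(1))\log N/\log(1/\alpha)}$ concepts. The
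classical square root bound only showed that $\Omega(N^2)$ concepts are needed.
As an application, we find how large a class must be for teaching and
certification to be simultaneously hard on average.
\end{abstract}

\section{Introduction}

A very small class can contain a concept that is hard to teach. To separate the
empty set from the singletons, a teacher has to label all $N$ instances. However,
this example uses $N$ easy concepts to protect a single hard one, and the average
cost is below two examples. To make a class hard on average, the same concepts
have to protect many others at once. Our goal is to find exactly how much of this
sharing is possible.

{\bf Motivation.} Goschin \cite{gos12} proved that the average teaching dimension
$aTD$ and the average size $aC^1$ of a membership certificate satisfy
$aTD+aC^1\ge N$. He applied this to sparse Boolean functions, using the fact that
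a class of size $m=o(N^2)$ has $aTD=o(N)$. He also pointed out that the general
bound on $aTD$ says nothing once $m>N^2$, although many large classes are easy to
teach. Finally, he showed that $aTD$ and the average size $aC^0$ of a
non-membership certificate can both be close to $N$, using a class that contains
almost all $2^N$ concepts.

These results leave open how far the condition $m=o(N^2)$ can be relaxed, and how
small a class can be if both teaching and certification are hard. We answer both
questions.

{\bf Related Work.} The teaching dimension was introduced in \cite{gol95,shi91}.
Kushilevitz, Linial, Rabinovich and Saks \cite{kus96} proved that
$aTD=O(\sqrt m)$ for every class, and used projective planes to show that this is
tight when $N$ is of order $m$. To our knowledge, $\min\{O(\sqrt m),N\}$ has
remained the best general bound in terms of $N$ and $m$. Much smaller bounds are
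known for particular classes, including DNFs and juntas \cite{lee07}, threshold
functions \cite{ant95,ant26} and cells of hyperplane arrangements \cite{kum20}.

Our constructions are related to cover-free families \cite{kau64,sti00} and to
their almost cover-free relaxation \cite{dya14}. A family of subsets of $n$ points
is $(j,t)$-cover-free if, for any $j$ points and any $t$ others, some member
contains the former and avoids the latter. Abdi and Bshouty \cite{abd15} showed
that such a family has $\Omega(\binom nj)$ members once
$t=\Omega((n\log n)^{j/(j+1)})$, for $j\le t\le n/2$. The same exponent $j/(j+1)$
appears in our results, which concern arbitrary classes and lose no logarithmic
factor. We use two standard ways of building cover-free families: random choice,
and hashing followed by a smaller inner family (see \cite{bsh15}).

{\bf Contributions.} Our main result (Theorem \ref{T_Main}) is that, for
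$\binom N{\le a-1}<m\le\binom N{\le a}$, the largest average teaching dimension is
\[
\Theta\Big(\max\big\{N^{1-1/a},\,(a!\,m)^{1/(a+1)}\big\}\Big).
\]
The implied constants are absolute, and they tend to $1$ as $a$ grows. Table
\ref{Tab} lists some cases. The upper bound (Section \ref{S_Upper}) comes from a
teacher that samples the queries of a decision tree. The matching lower bound
(Section \ref{S_Lower}) combines parallel lines in a finite plane with random
subspaces. The consequences for certificates are in Section \ref{S_Cert}.

\begin{table}[ht]
\caption{The largest $aTD$ of a class of at most $m$ concepts on $N$ instances}
\label{Tab}
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{|c|c|c|}
\hline
Size & Previous upper bound & This paper\\ \hline
$m\le N$ & $O(m^{1/2})$, tight \cite{kus96} & $\Theta(m^{1/2})$\\
$N\le m\le N^{3/2}$ & $O(m^{1/2})$ & $\Theta(N^{1/2})$\\
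$N^{3/2}\le m\le N^2$ & $O(m^{1/2})$ & $\Theta(m^{1/3})$\\
$N^2\le m\le N^{8/3}$ & $N$ & $\Theta(N^{2/3})$\\
$N^{8/3}\le m\le N^3$ & $N$ & $\Theta(m^{1/4})$\\
$m=2^{c\log^2N}$ & $N$ & $(2^{-1/c}+o(1))N$\\ \hline
\end{tabular}
\end{table}

\section{Setting and Notation}

Let $X$ be a set of $N$ instances. A concept is a function $f:X\to\{0,1\}$, which
we identify with the set $f^{-1}(1)$. A class $\F$ is a non-empty set of concepts.
We write $\log$ for the logarithm in base two, $[s]=\{1,\dots,s\}$ and
$\binom N{\le a}=\sum_{i\le a}\binom Ni$. A $j$-set is a set of size $j$.

{\bf Teaching.} A set $S\subseteq X$ teaches $f\in\F$ if no other member of $\F$
agrees with $f$ on $S$. The least size of such a set is $TD_\F(f)$, and $aTD(\F)$
is the average of $TD_\F(f)$ over $f\in\F$.

{\bf Certification.} A set $S\subseteq X$ is a certificate for a concept $f$ if the
concepts that agree with $f$ on $S$ lie all inside $\F$ or all outside $\F$. As in
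\cite{gos12}, $aC^1(\F)$ is the average size of a smallest certificate over
$f\in\F$. The same average over $f\notin\F$, when there is such a concept, is
$aC^0(\F)$.

\subsection{The Extremal Function}

\begin{definition}
Let $A(N,m)$ be the maximum of $aTD(\F)$ over classes of at most $m$ concepts on
$N$ instances. For $2\le m\le 2^N$, the {\bf level} of $(N,m)$ is the least integer
$a$ with $m\le\binom N{\le a}$, and
\[
\Phi=\Phi(N,m)=\max\big\{N^{1-1/a},\,(a!\,m)^{1/(a+1)}\big\}.
\]
\end{definition}

The function $A$ is non-decreasing in $m$. It is also non-decreasing in $N$, since
we may add instances on which every concept is $0$. For $m\ge2$ we have
$1\le A(N,m)\le N$. The level satisfies $1\le a\le N$ and
\begin{equation}\label{E_Level}
m\le (N+1)^a,\qquad a!\,m\le\sum_{i\le a}\frac{a!}{i!}N^i\le(a+1)N^a .
\end{equation}
Consequently
\begin{equation}\label{E_Phi}
N^{1-1/a}\le\Phi\le(a+1)^{1/(a+1)}N^{1-1/(a+1)} .
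\end{equation}

\begin{theorem}\label{T_Main}
There is an absolute constant $C$ such that $\Phi/C\le A(N,m)\le C\Phi$ for all
$2\le m\le2^N$. Moreover, for every $\epsilon>0$ there is an $a_0$ such that
$(1-\epsilon)\Phi\le A(N,m)\le(1+\epsilon)\Phi$ whenever the level is at least
$a_0$.
\end{theorem}

\subsection{Two Special Cases}

Before proving the theorem, we will spell out what it says in two ranges. For
polynomial sizes, the exponent alternates between rising and flat stretches.

\begin{corollary}
Fix $\mu>0$ and let $b=\lceil\mu\rceil$. Then
\[
A(N,\lfloor N^\mu\rfloor)=\Theta\big(N^{\max\{1-1/b,\ \mu/(b+1)\}}\big).
\]
In particular, for every integer $j\ge1$ the exponent equals $j/(j+1)$ on the
whole interval $j\le\mu\le j+1-\frac1{j+1}$.
\end{corollary}

\begin{proof}
For large $N$ the level is $b$, except that it may be $b+1$ when $\mu$ is an
integer. In that case both levels give the exponent $b/(b+1)$.\qed
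\end{proof}

A constant fraction of the instances first becomes necessary at quasi-polynomial
size.

\begin{corollary}\label{C_Threshold}
For fixed $c>0$ we have $A(N,\lfloor2^{c\log^2N}\rfloor)=(2^{-1/c}+o(1))N$. Hence,
for fixed $0<\alpha<1$, the least size $m$ of a class with $aTD\ge\alpha N$
satisfies
\[
\log m=(1+o(1))\frac{\log^2N}{\log(1/\alpha)} .
\]
Also, $A(N,m)=o(N)$ if and only if $m=N^{o(\log N)}$.
\end{corollary}

\begin{proof}
The bounds $(N/i)^i\le\binom N{\le i}\le(N+1)^i$ show that the level is
$(c+o(1))\log N$. By (\ref{E_Phi}), $\Phi=(2^{-1/c}+o(1))N$, and Theorem
\ref{T_Main} gives the first claim. The others follow by monotonicity in $m$.\qed
\end{proof}

\section{Teaching a Small Class}\label{S_Upper}

In this section we will prove the upper bounds in Theorem \ref{T_Main}. We fix a
class $\F$ with $2\le|\F|\le m$.

\subsection{An Upper Bound Technique}

Take any decision tree that identifies the members of $\F$ without redundant
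queries. Thus each node $v$ carries a subclass $\F_v$, the root carries $\F$, and
each leaf carries one concept. An inner node $v$ splits $\F_v$ into two non-empty
parts according to the label of an instance $x_v$. The instances along a path are
distinct.

Call the smaller child of $v$ \emph{light} and the other one \emph{heavy},
breaking ties arbitrarily. Let $p_v\le1/2$ be the fraction of $\F_v$ that goes to
the light child. Let $\Light(f)$ and $\Heavy(f)$ be the sets of nodes at which the
path to $f$ takes the light and the heavy child, respectively. The fractions along
this path telescope:
\[
\prod_{v\in\Light(f)}p_v\prod_{v\in\Heavy(f)}(1-p_v)=\frac1{|\F|}.
\]
Writing $L(f)=\sum_{v\in\Heavy(f)}p_v$, we obtain
\begin{equation}\label{E_Path}
\prod_{v\in\Light(f)}p_v\ge\frac{e^{L(f)}}m,\qquad
|\Light(f)|\le\log m,\qquad L(f)\le\ln m .
\end{equation}

Our teacher shows every light query and a random sample of the heavy ones. As in
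the proof of the square root bound \cite{kus96}, it then spends one example on each
concept that is still consistent. We count these concepts by an argument in the
spirit of Clarkson and Shor \cite{cla89}. Given \emph{rates} $r_v\in(0,1]$ on the
inner nodes, put
\[
w(f)=\prod_{v\in\Light(f)}r_v,\qquad
\cost(f)=|\Light(f)|+\sum_{v\in\Heavy(f)}r_v .
\]

\begin{lemma}\label{L_Sample}
For any rates, if $\G\subseteq\F$ and $w(f)\ge1/W$ for every $f\in\G$, then
\[
\sum_{f\in\G}TD_\F(f)\le\sum_{f\in\G}\cost(f)+W|\F| .
\]
\end{lemma}

\begin{proof}
Let $S_f$ contain $x_v$ for every $v\in\Light(f)$. For every $v\in\Heavy(f)$, let
it contain $x_v$ independently with probability $r_v$. Let $\sigma(f,g)$ be the
probability that $g$ agrees with $f$ on $S_f$. One more instance for each such
$g\ne f$ turns $S_f$ into a teaching set, so
\begin{equation}\label{E_Survive}
TD_\F(f)\le\cost(f)+\sum_{g\in\F}\sigma(f,g).
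\end{equation}

Now fix $g$ and walk randomly from the root to a leaf. If the label $g(x_v)$ leads
to the light child of $v$, the walk moves there with probability $r_v$. In all
other cases it moves to the heavy child. The walk ends at $f$ with probability
\[
\prod_{v\in\Light(f)}r_v\,\mathbf 1[g(x_v)=f(x_v)]
\prod_{v\in\Heavy(f)}\big(1-r_v\,\mathbf 1[g(x_v)\ne f(x_v)]\big),
\]
which is exactly $w(f)\sigma(f,g)$. These probabilities add up to $1$, so
$\sum_{f\in\G}\sigma(f,g)\le W$. Summing (\ref{E_Survive}) over $\G$ proves the
lemma.\qed
\end{proof}

The next lemma bounds the cost of rates that are proportional to $p_v$.

\begin{lemma}\label{L_Entropy}
For $\kappa\ge2$, the average over $f\in\F$ of
$\sum_{v\in\Heavy(f)}\min\{1,\kappa p_v\}$ is at most $\kappa\ln m/\ln\kappa$.
\end{lemma}

\begin{proof}
Let $H(p)=-p\ln p-(1-p)\ln(1-p)$. By the chain rule for entropy, the sum of
$H(p_v)$ along the path to a uniformly random $f$ has expectation $\ln|\F|$. On
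$[0,1/2]$ the function $H$ is concave and increasing, so
$H(p)\ge H(1/\kappa)\min\{1,\kappa p\}$. Finally,
$H(1/\kappa)\ge(\ln\kappa)/\kappa$.\qed
\end{proof}

\subsection{Small Classes are Easy on Average}

The case $a=1$ of the following theorem is the bound of \cite{kus96}, up to the
constant.

\begin{theorem}\label{T_Upper}
For every integer $a\ge1$, $A(N,m)\le2N^{1-1/a}+(3a+4)m^{1/(a+1)}$.
\end{theorem}

\begin{proof}
Let $M=m^{1/(a+1)}$, $\kappa=2M$ and $\delta=N^{-1/a}$. We use the rates
\begin{equation}\label{E_Rates}
r_v=\min\{1,\max\{\delta,\kappa p_v\}\}.
\end{equation}
For $f\in\F$, let $J=\{v\in\Light(f):r_v<1\}$. If $|J|\le a-1$, then
$w(f)\ge\delta^{a-1}$. Otherwise (\ref{E_Path}) gives
$w(f)\ge\prod_{v\in J}\kappa p_v\ge\kappa^a/m\ge1/M$. So Lemma \ref{L_Sample}
applies to all of $\F$ with $W=N^{1-1/a}+M$. By Lemma \ref{L_Entropy}, the average
cost is at most
\[
\log m+\delta N+\frac{\kappa\ln m}{\ln\kappa}\le(a+1)M+N^{1-1/a}+2(a+1)M .
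\]
Adding $W$ gives the result.\qed
\end{proof}

Since $(a!)^{1/(a+1)}=\Omega(a)$, choosing $a$ to be the level yields
$A(N,m)=O(\Phi)$.

\subsection{The Leading Constant}

To remove the constant factor, we will split $\F$ into groups and give each group
its own rates.

\begin{theorem}\label{T_UpperSharp}
As the level $a$ tends to infinity, $A(N,m)\le(1+o(1))\Phi$, uniformly in $N$ and
$m$.
\end{theorem}

\begin{proof}
Note that $N\ge a\to\infty$. If $a>\ln^2N$, then
$A(N,m)\le N\le e^{1/\ln N}\Phi$. So we assume $a\le\ln^2N$. Then
$\ln m=O(\ln^3N)$ by (\ref{E_Level}), while $\Phi\ge\sqrt N$.

Fix $\eta>0$ and let $t=(1+\eta)\Phi$. We may assume $t<N$. Put
$u_v=\min\{1,\log_t(1/p_v)\}$. Call $f$ \emph{deep} if
$\sum_{v\in\Light(f)}u_v\ge a$, and \emph{shallow} otherwise.

{\bf Deep concepts.} For an integer $\ell$ with $1\le\ell\le1+\ln m$, let
$\G_\ell$ be the set of deep concepts with $\ell-1\le L(f)<\ell$. By
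(\ref{E_Path}), these groups cover all deep concepts. For $\G_\ell$ we use the
rates $r_v=\min\{1,\lambda p_v\}$, where $\lambda=t/\ell\in[1,t]$. Every
$f\in\G_\ell$ then has $\cost(f)\le\log m+t$.

We have $\lambda^{u_v}\le\lambda$ and $\lambda^{u_v}\le t^{u_v}\le1/p_v$, so
$r_v\ge\lambda^{u_v}p_v$. By (\ref{E_Path}), every $f\in\G_\ell$ satisfies
$w(f)\ge\lambda^ae^{\ell-1}/m$. Lemma \ref{L_Sample} therefore applies with
$W_\ell=m\ell^ae^{1-\ell}/t^a$. Since
$\sum_{\ell\ge1}\ell^ae^{-\ell}\le e\int_0^\infty y^ae^{-y}\,dy=e\cdot a!$, we get
\[
\sum_\ell W_\ell\le\frac{e^2\,a!\,m}{t^a}\le e^2(1+\eta)^{-a}\Phi=o(\Phi).
\]

{\bf Shallow concepts.} Here we use the rates (\ref{E_Rates}) with $\delta=t/N$
and $\kappa=t/a^2$. For large $a$ we have $\kappa\ge N^{1/3}$. The cost of $f$ is
at most $\log m+t$ plus the sum in Lemma \ref{L_Entropy}. By (\ref{E_Level}), that
sum has average at most $\kappa\ln m/\ln\kappa=O(t/a)$ over $\F$.

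Let $f$ be shallow and let $J=\{v\in\Light(f):r_v<1\}$. Every $v\in J$ has
$p_v<1/\kappa$, and so $u_v\ge\ln\kappa/\ln t$. Hence
\[
|J|\le\frac{a\ln t}{\ln\kappa}=a-1+s,\qquad\text{where }\
s=1+\frac{2a\ln a}{\ln\kappa}.
\]
All rates are at least $\delta$. At most $a-1$ nodes of $J$ have $u_v=1$, and the
others have $p_v>1/t$ and thus $r_v\ge a^{-2}$. It follows that
$w(f)\ge\delta^{a-1}a^{-2s}$. Because $a\le\ln^2N$, we have $s\ln a=o(a)$. So
Lemma \ref{L_Sample} applies with
\[
W=e^{o(a)}(N/t)^{a-1}\le e^{o(a)}(1+\eta)^{1-a}N^{1-1/a}=o(\Phi).
\]

Adding the bounds for all groups and dividing by $|\F|$ gives
$aTD(\F)\le t+\log m+O(t/a)+o(\Phi)=(1+\eta+o(1))\Phi$. Since $\eta$ was
arbitrary, the theorem follows.\qed
\end{proof}

\section{Small Classes that are Hard to Teach}\label{S_Lower}

In this section we will construct classes that match the upper bounds. The main
case is that of $\binom nj$ concepts on $n$ instances, where the target is
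$n^{j/(j+1)}$. All other cases will follow by monotonicity.

\subsection{A Lower Bound Technique}

\begin{definition}
A family $\E$ of subsets of $X$ {\bf $t$-hides} a set $f\subseteq X$ if, for every
$T\subseteq X\setminus f$ with $|T|\le t$, some $g\in\E$ satisfies $g\supsetneq f$
and $g\cap T=\emptyset$.
\end{definition}

Such a $g$ agrees with $f$ on $f\cup T$. Hence $TD_\F(f)>t$ in every class $\F$
that contains $f$ and $\E$. Our task is to find a family that hides at least as
many sets as it has members.

We will work in the plane $\Fq^2$, where $q$ is a power of two. For a
\emph{direction} $h\in\Fq$, let $\pi_h(x,y)=y+hx$. This map is additive, and two
distinct points have the same image for at most one $h$. The instance space will
be $X=B\times\Fq$ for some $B\subseteq\Fq$. Each line $\pi_h^{-1}(d)$ then contains
exactly $|B|$ instances.

For bounded $j$ it is enough to use unions of $j$ parallel lines. The case $j=1$
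is an affine version of the example in \cite{kus96}.

\begin{theorem}\label{T_Lines}
For every $j\ge1$ and all sufficiently large $n$,
$A\big(n,\binom nj\big)\ge n^{j/(j+1)}/(8j^2)$.
\end{theorem}

\begin{proof}
Let $q$ be the largest power of two that is at most $n^{j/(j+1)}/(2j)$, and let
$\beta=\lceil jq^{1/j}\rceil$. For large $n$ we have $j<\beta\le q$ and
$\beta q\le2jq^{1+1/j}\le n$. Choose any $B$ of size $\beta$. Let $\E$ consist of
the sets $X\cap\pi_h^{-1}(\{d_1,\dots,d_j\})$ with $h,d_1,\dots,d_j\in\Fq$, so that
$|\E|\le q^{j+1}$.

Let $f$ be a $j$-set and let $T\subseteq X\setminus f$ satisfy $j|T|<q$. Each pair
in $f\times T$ collides in at most one direction, so
$\pi_h(f)\cap\pi_h(T)=\emptyset$ for some $h$. The set
$X\cap\pi_h^{-1}(\pi_h(f))$ belongs to $\E$, contains $f$, avoids $T$ and has at
least $\beta>j$ elements. Thus $f$ needs at least $q/j$ examples in the presence of
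$\E$.

There are at least $(\beta q/j)^j\ge q^{j+1}$ sets of size $j$. Adding $q^{j+1}$
of them to $\E$ gives a class of size at most
$2q^{j+1}\le(n/j)^j\le\binom nj$. At least half of its members are $j$-sets, so
its average teaching dimension is at least $q/(2j)\ge n^{j/(j+1)}/(8j^2)$.\qed
\end{proof}

\subsection{An Asymptotically Optimal Construction}

In this subsection we fix $0<\eta<1$ and put
\[
t=\big\lfloor(1-\eta)n^{j/(j+1)}\big\rfloor .
\]
Asymptotic notation refers to $j\to\infty$ and is uniform in $n\ge j^4$. We will
hide many $j$-sets using only $e^{o(j)}t^{j+1}/j!$ sets. When $n$ is not too large,
the standard random cover-free family does this.

\begin{lemma}\label{L_Random}
If $j^4\le n\le e^{j^2}$, then some family of at most $e^{o(j)}t^{j+1}/j!$ subsets
of $[n]$ $t$-hides every $j$-set.
\end{lemma}

\begin{proof}
Let $g$ contain each point independently with probability $\rho=j/(j+t)$. Fix a
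$j$-set $f$ and a $t$-set $T$ disjoint from it. Since $\rho(n-t-j)\to\infty$, the
set $g$ has a point outside $f\cup T$ with probability at least $1/2$. Also
$(1-\rho)^t\ge e^{-j}$. So $g\supsetneq f$ and $g\cap T=\emptyset$ hold with
probability at least
\[
\theta=\tfrac12(\rho/e)^j=e^{-o(j)}\,j!/t^j .
\]
There are at most $n^{j+t}$ pairs $(f,T)$. By the union bound,
$\lceil2(j+t)(\ln n)/\theta\rceil$ independent copies of $g$ handle all of them
with positive probability. This number has the required form because
$\ln n\le j^2$.\qed
\end{proof}

When $j$ grows slowly, the factor $\ln n$ in this union bound is too expensive.
Parallel lines avoid that factor, but they lose a power of $j$. We will combine the
two constructions by choosing the lines at random inside small subspaces. For a
given $f$ and a given direction, only $e^{o(j)}$ lines then matter, and the union
bound becomes affordable.

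\begin{lemma}\label{L_Subspace}
If $n\ge e^{j^2}$, then there is an instance space of size at most $n$ on which
some family of at most $e^{o(j)}t^{j+1}/j!$ sets $t$-hides at least
$e^{-o(j)}n^j/j!$ sets of size $j$.
\end{lemma}

\begin{proof}
Let $q$ be the power of two with $4j^2t\le q<8j^2t$, and put
\[
k=\lfloor\sqrt j\rfloor,\qquad s=k^2,\qquad \beta=\lfloor n/q\rfloor,\qquad
z=\frac{j+1}j\cdot\frac{k2^kt}q .
\]
Then $0\le j-s\le2k$. Since $z\ge k2^k/(8j^2)$, we have $s=o(z)$. For large $j$ we
also have
\begin{equation}\label{E_Par}
q\ge n^{j/(j+1)}\ge e^{j^2/2},\qquad \beta^k\le n^{k/(j+1)}<q,\qquad
\frac nq\ge\frac{e^{j-1}}{8j^2}.
\end{equation}
All spans and subspaces below are over $\mathbb F_2$.

{\bf Step 1: an inner family.} Let $\Pi=(I_1,\dots,I_k)$ range over the $s!/k!^k$
ordered partitions of $[s]$ into $k$ parts of size $k$. For
$c=(c_1,\dots,c_s)\in\Fq^s$, let
\[
U_\Pi(c)=\bigcup_{i=1}^k\mathrm{span}\{c_u:u\in I_i\}.
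\]
Call $Z\subseteq\Fq$ \emph{thin for $c$} if it contains no $c_u$ and the average of
$|U_\Pi(c)\cap Z|$ over $\Pi$ is at most $z$. A family $\D$ of subsets of $\Fq$
\emph{serves} $c$ if, for every $Z$ that is thin for $c$, some $D\in\D$ contains
$c_1,\dots,c_s$ and avoids $Z$. We claim that some family of size at most
$e^{o(j)}t^s/s!$ serves all but a fraction $j^{-2}$ of $\Fq^s$.

Choose $k$ independent, uniformly random $k$-dimensional subspaces
$W_1,\dots,W_k$ of $\Fq$. Form $D$ by keeping each element of their union
independently with probability $\rho=s/(s+z)$.

Fix $c$ with linearly independent entries and let $V=\bigcup_\Pi U_\Pi(c)$. Every
element of $V$ is a sum of at most $k$ entries of $c$, so $|V|\le(s+1)^k$. Fix also
a thin set $Z\subseteq V$. For each $\Pi$, consider the event that
$W_i=\mathrm{span}\{c_u:u\in I_i\}$ for all $i$. By linear independence, these
events are pairwise disjoint. The number of $k$-dimensional subspaces is
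\[
\prod_{i=0}^{k-1}\frac{q-2^i}{2^k-2^i}
\le\frac{(q/2^k)^k}{\prod_{i\ge1}(1-2^{-i})}\le4(q/2^k)^k,
\]
so each event has probability at least $4^{-k}(2^k/q)^s$. Given the event for
$\Pi$, we have
\begin{equation}\label{E_Success}
\{c_1,\dots,c_s\}\subseteq D\subseteq V\setminus Z
\end{equation}
with probability $\rho^s(1-\rho)^{|U_\Pi(c)\cap Z|}$. By convexity, the average of
the last factor over $\Pi$ is at least $(1-\rho)^z\ge e^{-s}$. So (\ref{E_Success})
holds with probability at least
\[
\theta=\frac{s!}{k!^k}\,4^{-k}\Big(\frac{2^k\rho}{eq}\Big)^{s}
=e^{-o(j)}\,\frac{s!}{t^s}.
\]
The last equality uses $k!^k=e^{o(j)}(k/e)^s$ and $2^k\rho/q=(1-o(1))k/t$.

Let $\D$ consist of $\lceil2(s+1)^k/\theta\rceil=e^{o(j)}t^s/s!$ independent copies
of $D$. There are at most $2^{(s+1)^k}$ choices of $Z\subseteq V$. Hence, except
with probability $e^{-(s+1)^k}$, every thin $Z\subseteq V$ has a copy satisfying
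(\ref{E_Success}). In that case $\D$ serves $c$, because for an arbitrary thin $Z$
we can use the copy for $Z\cap V$.

At most a fraction $2^s/q$ of the tuples $c$ are linearly dependent. By
(\ref{E_Par}), the expected fraction of unserved tuples is at most
$2^s/q+e^{-(s+1)^k}\le j^{-2}$. This proves the claim, and we fix such a family
$\D$.

{\bf Step 2: the hiding family.} Choose $B\subseteq\Fq$ of size $\beta$ so that no
non-empty subset of at most $k+1$ elements sums to zero. This can be done greedily,
since each new element has to avoid at most $\beta^k<q$ sums of earlier ones. Let
$X=B\times\Fq$, so that $|X|\le n$. Let $\E$ consist of the sets
\[
X\cap\pi_h^{-1}\big(D\cup\{d_{s+1},\dots,d_j\}\big),\qquad
D\in\D,\quad h,d_{s+1},\dots,d_j\in\Fq .
\]
Since $q<8j^2t$ and $j!/s!\le j^{2k}$, we have
$|\E|\le q^{1+j-s}|\D|\le e^{o(j)}t^{j+1}/j!$.

A \emph{candidate} is a set $f=\{P_1,\dots,P_j\}\subseteq X$ whose points have
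distinct first coordinates. We list its points according to a fixed order on $B$.
By (\ref{E_Par}), the number of candidates is
\[
\binom\beta jq^j\ge\frac{((\beta-j)q)^j}{j!}=e^{-o(j)}\frac{n^j}{j!}.
\]
Put $c_h(f)=(\pi_h(P_1),\dots,\pi_h(P_s))$. Call $f$ \emph{good} if $\D$ serves
$c_h(f)$ for all but a fraction $1/(4j)$ of the directions $h$. For fixed $h$ and a
uniformly random candidate, $c_h(f)$ is uniform in $\Fq^s$. By Markov's inequality,
all but a fraction $4/j$ of the candidates are good.

{\bf Step 3: good candidates are hidden.} Fix a good $f$ and a set
$T\subseteq X\setminus f$ with $|T|\le t$. For $I\subseteq[s]$ with $|I|\le k$, let
$P_I=\sum_{u\in I}P_u$. This point is not in $T$. Indeed, it belongs to $f$ if
$|I|=1$, and otherwise its first coordinate lies outside $B$ by the choice of $B$.

Choose a direction $h$ uniformly at random and let $Z=\pi_h(T)$. There are three
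bad events.
\begin{enumerate}
\item The tuple $c_h(f)$ is not served. This has probability at most $1/(4j)$.
\item The set $Z$ meets $\pi_h(f)$. This has probability at most $jt/q\le1/(4j)$.
\item The average of $|U_\Pi(c_h(f))\cap Z|$ over $\Pi$ exceeds $z$. By additivity,
$U_\Pi(c_h(f))$ is the image under $\pi_h$ of at most $k2^k$ points $P_I$, which do
not depend on $h$. Each of them is mapped into $Z$ with probability at most $t/q$.
So the average has expectation at most $k2^kt/q$, and by Markov's inequality this
event has probability at most $j/(j+1)$.
\end{enumerate}
Since $\frac1{2j}+\frac j{j+1}<1$, some direction $h$ avoids all three events. For
this $h$ the set $Z$ is thin for $c_h(f)$, so some $D\in\D$ contains
$\pi_h(P_1),\dots,\pi_h(P_s)$ and avoids $Z$. Take $d_u=\pi_h(P_u)$ for $s<u\le j$.
The resulting member of $\E$ contains $f$, avoids $T$ and has at least $\beta>j$
elements. Thus $\E$ $t$-hides $f$.\qed
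\end{proof}

\begin{theorem}\label{T_LowerSharp}
As $j\to\infty$, $A\big(n,\binom nj\big)\ge(1-o(1))n^{j/(j+1)}$, uniformly in
$n\ge j^4$.
\end{theorem}

\begin{proof}
One of the two lemmas gives a family $\E$ that $t$-hides $K$ sets of size $j$,
where $e^{-o(j)}n^j/j!\le K\le\binom nj$. By the choice of $t$,
\[
|\E|\le e^{o(j)}(1-\eta)^{j+1}n^j/j! ,
\]
so $(j+1)|\E|\le K$ for large $j$. Add $j|\E|$ of the hidden sets to $\E$. The
resulting class has at most $\binom nj$ members, and at least a fraction $j/(j+1)$
of them need more than $t$ examples. Since $\eta$ was arbitrary, the theorem
follows.\qed
\end{proof}

\subsection{Proof of Theorem \ref{T_Main}}

The upper bounds are Theorems \ref{T_Upper} and \ref{T_UpperSharp}. For the lower
bounds, we first choose integers $n,j\ge1$ such that
\begin{equation}\label{E_Reduce}
n\le N,\qquad\binom nj\le m,\qquad n^{j/(j+1)}\ge\gamma\Phi,
\end{equation}
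where $\gamma\ge1/2$ always and $\gamma\to1$ as $a\to\infty$.

If $\Phi>(a!\,m)^{1/(a+1)}$, then $a\ge2$ and $\Phi=N^{1-1/a}$. We take $n=N$,
$j=a-1$ and $\gamma=1$. Otherwise let $y=(a!\,m)^{1/a}=\Phi^{1+1/a}$, and take
$j=a$ and $n=\min\{N,\lfloor y\rfloor\}$. Then $\binom na\le y^a/a!=m$. By
(\ref{E_Level}), $n\ge\gamma y$ with
$\gamma=\min\{(a+1)^{-1/a},\lfloor y\rfloor/y\}$. This gives (\ref{E_Reduce}),
since $y\ge\sqrt N\ge\sqrt a$ for $a\ge2$.

Now let $a\to\infty$. If $a\le\ln^2N$, then $n\ge\Phi/2\ge\sqrt N/2\ge j^4$ for
large $a$. Monotonicity and Theorem \ref{T_LowerSharp} give
$A(N,m)\ge(1-o(1))\Phi$. If $a>\ln^2N$, we apply that theorem with $n=N$ and
$j=\lfloor\ln^2N\rfloor<a$ instead. It gives $A(N,m)\ge(1-o(1))N$, and
$\Phi\le(1+o(1))N$ by (\ref{E_Phi}). This proves the second statement.

For the first statement, only finitely many levels remain. If $n$ exceeds a
suitable constant, Theorem \ref{T_Lines} and (\ref{E_Reduce}) give
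$A(N,m)=\Omega(\Phi)$. Otherwise $\Phi\le2n$ is bounded, and $A(N,m)\ge1$ is
enough.\qed

\section{Connection with Certificate Complexity}\label{S_Cert}

In this section we will return to the two sums studied in \cite{gos12}. We need two
elementary estimates, both proved by standard arguments.

\begin{fact}\label{F_Cert}
A class $\F$ of size $m<2^N$ satisfies $N-\log m\le aC^1(\F)\le N$ and
$aC^0(\F)\le\log m+2$.
\end{fact}

\begin{proof}
A certificate for $f\in\F$ contains every instance at which changing the label of
$f$ gives a concept outside $\F$. The edge-isoperimetric inequality \cite{har76}
states that $m$ vertices of the hypercube induce a subgraph of average degree at
most $\log m$. This gives the bound on $aC^1$.

For $f\notin\F$, reveal labels in a fixed order until no member of $\F$ is
consistent with them. A uniformly random concept agrees with some member on the
first $i$ instances with probability at most $m2^{-i}$. Every member of $\F$ has
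this property, so conditioning on $f\notin\F$ does not increase the probability.
Hence $aC^0(\F)\le\sum_{i\ge0}\min\{1,m2^{-i}\}\le\log m+2$.\qed
\end{proof}

Together with Corollary \ref{C_Threshold}, this shows that the inequality
$aTD+aC^1\ge N$ is an asymptotic equality for every class of size $N^{o(\log N)}$,
and that this range is the largest possible. The next theorem gives the size at
which each sum can reach a prescribed value.

\begin{theorem}
For $b\in\{0,1\}$, let $m_b(\alpha)$ be the least size of a class on $N$ instances
with $aTD+aC^b\ge\alpha N$. For fixed $\alpha$ and $N\to\infty$:
\begin{enumerate}
\item if $1<\alpha<2$, then
$\log m_1(\alpha)=(1+o(1))\log^2N/\log\frac1{\alpha-1}$;
\item if $0<\alpha<1$, then $\log m_0(\alpha)=(1+o(1))\log^2N/\log\frac1\alpha$;
\item if $1<\alpha<2$, then $\log m_0(\alpha)=(\alpha-1+o(1))N$.
\end{enumerate}
\end{theorem}

\begin{proof}
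By Fact \ref{F_Cert}, a class of size $2^{o(N)}$ has $aC^1=(1-o(1))N$ and
$aC^0=o(N)$. The first two claims now follow from Corollary \ref{C_Threshold}. The
same fact and the bound $aTD\le N$ give $\log m_0(\alpha)\ge(\alpha-1)N-2$.

For the matching construction, fix $\alpha-1<\gamma<1$. Put
$k=\lceil\gamma N\rceil$ and $r=k+\lceil2\log N\rceil$. By Corollary
\ref{C_Threshold}, there is a class $\F_0$ on $N-r$ instances with at most
$2^{\log^3N}$ concepts and $aTD(\F_0)=(1-o(1))(N-r)$. Let
$\F_1=\F_0\times\{0,1\}^r$. The product raises every teaching dimension by exactly
$r$, so $aTD(\F_1)=(1-o(1))N$.

Next take a family $\mathcal U$ of at most $2N2^k$ concepts that realizes every
labeling of every $k$ instances. As in \cite{kle73}, random concepts will do, since
they fail with probability at most $3^Ne^{-2N}<1$. Let $\F=\F_1\cup\mathcal U$.
Adding concepts does not lower any teaching dimension, and
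$|\mathcal U|\le2|\F_1|/N$, so $aTD(\F)=(1-o(1))N$. Every non-membership
certificate has more than $k$ instances. Thus $aTD(\F)+aC^0(\F)\ge\alpha N$ for
large $N$, while $\log|\F|=(\gamma+o(1))N$. Letting $\gamma$ tend to $\alpha-1$
completes the proof.\qed
\end{proof}

\section{Discussion}

The size of a class limits its average teaching dimension far beyond the quadratic
range of the square root bound. This limit disappears at size $N^{\Theta(\log N)}$.
For Boolean functions of $n$ variables, where $N=2^n$, every class described by
$o(n^2)$ bits per function can be taught on average from a vanishing fraction of the
truth table. With $cn^2$ bits per function, the worst possible fraction tends to
$2^{-1/c}$.

Two questions remain. First, Theorem \ref{T_Main} gives the leading constant only
as the level grows. We do not know it at any fixed level, including the first one
studied in \cite{kus96}. Second, the classes of Theorem \ref{T_Lines} are explicit,
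but those that attain the sharp constant involve random choices. It would be
interesting to find a naturally occurring class of size $N^{O(\log N)}$ whose
average teaching dimension is linear in $N$.

\end{document}
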